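# Local Minima on Cubes and Cylinders for Gradient Descent Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blackmore, Williamson and Mareels gave tests which exclude attractors at infinity for a gradient descent algorithm that learns decision regions. They left open whether their parametrizations of stripes and of intersections of two half spaces have non-global local minima when the examples are uniformly distributed. We show that both do, for suitable true regions and all small values of the boundary sensitivity parameter. The same failure occurs for whole families of parametrizations. On the square, and on every higher dimensional cube, it occurs for each parametrization $F(n_1^\top x,n_2^\top x)$ of two half spaces containing the origin which meets a growth condition and a ray condition. This includes all smooth, concave, monotone $F$. Stripes and bounded convex shapes fail on suitable convex cylinders whenever $F$ is strictly unimodal and tends to $-\infty$. We also answer their question about nonuniform examples: a smooth density whose support lies to one side of the origin can create an attractor at infinity which the uniform distribution does not have.

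**Key words:** local minimum, attractor at infinity, decision region, uniform distribution, gradient descent

**AMS Subject Classifications:** 68T05, 90C26

## 1 Introduction

The algorithm of Blackmore, Williamson and Mareels [2] learns a decision region by approximate gradient descent. Its convergence guarantee assumes that the cost function has no non-global local minimum and no attractor at infinity. In [3] the same authors developed tests for these assumptions with uniformly distributed examples. For stripes and for intersections of two half spaces they excluded attractors at infinity, but could not decide whether local minima exist. They also asked whether a change of distribution can create an attractor at infinity.

One might hope to complete their analysis with a sharper test, or with a better formula for the same regions. We show that neither is possible within two broad families of parametrizations. For two half spaces the obstruction already appears with four parameters, noise-free labels and the uniform distribution on a square. The proof uses the same kind of monotonicity along rays that is used in [3] to exclude attractors at infinity.

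Many known local minima, such as those in [1, 6, 12, 13], depend on specially chosen data. The closest results for a standard distribution and a realizable target concern ReLU networks with squared error. With Gaussian inputs, Safran and Shamir [10] found local minima for six units, and Zimmermann et al. [15] for three or more. Li et al. [8] showed that the two-unit model they study has none with nonzero weights. Cheridito et al. [5] classified the critical points for affine targets on an interval. Sandbrink et al. [11] report minima in which units lie outside the data, and these resemble the minima of our Theorem 5.1. Positive results for one unit are given in [4, 14]. Our Theorem 3.2 differs from these works in that one standard distribution defeats a whole family of two-unit models. It concerns the cost function of [3], and makes no claim about squared error.

Section 2 recalls the cost function and reduces the problem to a simpler limiting cost. Section 3 gives the two general results. Section 4 applies them to stripes. Section 5 treats intersections of half spaces, and finds exponentially many local minima on a convex polytope. Section 6 deals with nonuniform examples, and section 7 lists what remains open.

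## 2 Problem Formulation and Previous Results

Let $X\subset\mathbb R^n$ be compact, and let $E$ denote expectation under a distribution $P$ on $X$. Unless stated otherwise, $P$ is uniform. Every example in [3] has the form
$$f(a,x)=F(ax),\qquad a\in\mathbb R^{k\times n},\tag{2.1}$$
for a fixed function $F:\mathbb R^k\to\mathbb R$. We call $F$ the *profile*, and assume it is twice continuously differentiable. The decision region is $\Sigma(a)=\{x\in X:f(a,x)\ge0\}$. The true parameter is $a^*$, and we write $f^*=f(a^*,\cdot)$ and $\Sigma^*=\Sigma(a^*)$. The label $y(x)$ is $1$ on $\Sigma^*$ and $-1$ elsewhere.

For a boundary sensitivity parameter $\varepsilon>0$, put $g(s)=\frac2\pi\arctan(s/\varepsilon)$. The cost function of [3] is
$$J(a)=E\left[f\,\bigl(g(f)-g(f^*)\bigr)-\frac\varepsilon\pi\ln\left(1+\frac{f^2}{\varepsilon^2}\right)\right].\tag{2.2}$$
There is *no attractor at infinity* if all solutions of $\dot a=-\nabla J(a)$ are bounded for positive time. Differentiating the integrand with respect to $f$ shows that
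$$J(a)-J(a^*)=E\int_{f^*}^{f}\bigl(g(s)-g(f^*)\bigr)\,ds.\tag{2.3}$$
So the global minima are the parameters with $f=f^*$ almost everywhere. Since $f^*$ is bounded, (2.3) is at least $cE|f|-C$ for some $c>0$ and $C$. Hence
$$E|f(a,\cdot)|\to\infty\ \text{ as }\|a\|\to\infty\tag{2.4}$$
implies that $J\to\infty$, and that there is no attractor at infinity.

The tests in [3] use the sign of
$$\mathcal F(a,x)=\nabla F(ax)^\top(ax-a^*x)\,\bigl(f(a,x)-f^*(x)\bigr).$$
Where $\mathcal F>0$, the example $x$ moves the estimate towards $a^*$. For the half space profiles with $k=1$ and $F'>0$, this quantity is never negative, and [3] deduces that there are no non-global local minima.

Write $s_+=\max(s,0)$. We shall work with the limiting cost
$$J_0(a)=E\bigl[f_+-1_{\Sigma^*}f\bigr],\tag{2.5}$$
which is the integral of $|f|$ over the misclassified points.

**Definition 2.1** *A* trap *is a compact set $\mathcal K$ of parameters such that $0<\min_{\mathcal K}J_0<\min_{\partial\mathcal K}J_0$.*

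Suppose $J_0$ has a positive minimum on some set, and the minimizers form a compact subset of its interior. Then every sufficiently small closed neighbourhood of the minimizers is a trap.

**Lemma 2.2** *Assume $f^*\ne0$ almost everywhere, and let $\mathcal K$ be a trap. For all sufficiently small $\varepsilon$, $J$ has a non-global local minimum in $\mathcal K$. Moreover, the solutions of $\dot a=-\nabla J$ starting in some nonempty open set never leave $\mathcal K$. The same holds for all true parameters near $a^*$.*

**Proof:** As $\varepsilon\to0$ and the true parameter tends to $a^*$, $g(f^*)\to y$ boundedly almost everywhere. Also $sg(s)-\frac\varepsilon\pi\ln(1+s^2/\varepsilon^2)\to|s|$ uniformly on bounded sets. Therefore $J\to E[|f|-yf]=2J_0$ uniformly on compact sets. Since $J_0(a^*)=0$, eventually
$$\inf J<\min_{\mathcal K}J<\min_{\partial\mathcal K}J.$$
So the minimum over $\mathcal K$ is interior and non-global. The open set $\{a\in\mathcal K:J(a)<\min_{\partial\mathcal K}J\}$ is forward invariant. ∎

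The mean update of the algorithm in [2] is exactly a gradient step for (2.2) with $y$ in place of $g(f^*)$. That cost has the same limit, so Lemma 2.2 applies to it as well.

## 3 Results

### 3.1 Corner profiles

For $z\in\mathbb R^2$ write $\bar z=\max(z_1,z_2)$. An intersection of two half spaces, each with the origin in its interior, has the form $\{x:\overline{ax}\le1\}$. The following definition allows the corner to be sharp or rounded.

**Definition 3.1** *A profile $F:\mathbb R^2\to\mathbb R$ is a* corner profile *if the following hold.*

*(P1) The set $\{F>0\}$ is convex, and $F$ vanishes only on its boundary. For some $\delta>0$, $F(z)\ge\delta$ whenever $\bar z\le\delta$.*

*(P2) $F$ is bounded on each set $\{|\bar z|\le t\}$, and $F(z)\to-\infty$ uniformly as $\bar z\to\infty$.*

*(P3) For each $L$ there is an $R>0$ such that $\nabla F(q)^\top(q-z)<0$ whenever $\|z\|_\infty\le L$ and $\bar q\ge R$.*

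Condition (P1) describes the regions. Condition (P2) gives (2.4) on the cube, so there is no attractor at infinity. Together with (P3), it implies that $\mathcal F(a,x)>0$ whenever $\overline{ax}$ is large. In the language of [3], examples far outside the estimated region are "good".

**Theorem 3.2** *Let $F$ be any corner profile, and let $P$ be uniform on $X=[-1,1]^n$, where $n\ge2$. For every sufficiently small $h>0$ there is a true parameter such that $\Sigma^*=\{|x_n|\le h\}$, $f^*\ne0$ almost everywhere, and $J_0$ has a trap. Hence $J$ has a non-global local minimum for all sufficiently small $\varepsilon$.*

*The traps can be chosen so that the largest fraction of $\Sigma^*$ covered by any of their regions tends to zero with $h$.*

The proof is in the appendix, and the idea is as follows. The trapped estimate is a thin wedge or stripe which crosses the true stripe. The first term of (2.5) rewards a thin estimate and the second penalizes it, which fixes the width. To reach the true region, the estimate must turn. On a cube, a small shear does not change the first term at all. By (P3), the second term resists the shear. Thus a barrier surrounds the estimate.

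By Lemma 2.2 the failure holds for an open set of true parameters, so the two true half spaces need not be parallel.

**Corollary 3.3** *Let $F:\mathbb R^2\to\mathbb R$ be concave and nonincreasing in each variable. Assume $F(0)>0$, and that for some $c_0$, $F(z)\le0$ whenever $\bar z\ge c_0$. Then Theorem 3.2 applies to $F$. It also applies to $\chi\circ F$ for every smooth $\chi$ with $\chi'>0$, $\chi(0)=0$ and $\chi(-\infty)=-\infty$.*

**Proof:** (P1) follows from concavity, monotonicity and $F(0)>0$.

If $\bar z\le t$ then $F(z)\ge F(t,t)$. If $z_1\ge-t$, then $F\le0$ at the midpoint of $z$ and $(2c_0+t,0)$, so $F(z)\le-F(2c_0+t,0)$. The case $z_2\ge-t$ is similar. Concavity along rays gives $F(z)\le F(0)(1-\bar z/c_0)$ for $\bar z\ge c_0$. This proves (P2).

Condition (P3) follows from (P2) and $\nabla F(q)^\top(q-z)\le F(q)-F(z)$. Composition with $\chi$ preserves all three conditions. ∎

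For example, the corollary covers $1-\phi(z_1)-\phi(z_2)$ for every smooth, convex, increasing activation $\phi\ge0$ with $\phi(0)<\frac12$.

### 3.2 Profiles with a bounded region

When $\{F\ge0\}$ is bounded, a local minimum can be written down exactly, for any $k$. Here we adapt the cross-section of the sample space to the profile. The next statement makes precise the unimodality that we require.

**Theorem 3.4** *Assume that for each $t\ge0$, the set $\{F\ge-t\}$ is a convex body in $\mathbb R^k$, and that $F=-t$ only on its boundary. Let $n>k$, and write $x=(\xi,v)\in\mathbb R^k\times\mathbb R^{n-k}$. Assume that $f^*$ depends only on $v$, is nonzero almost everywhere, and is positive on a fraction $h\in(0,1)$ of $[-1,1]^{n-k}$. Define $t>0$, $Q$ and $X$ by*
$$\int_{\mathbb R^k}F_+=h\int_{\mathbb R^k}(F+t)_+,\qquad Q=\{F\ge-t\},\qquad X=Q\times[-1,1]^{n-k}.\tag{3.1}$$
*Then $a=(I,0)$ minimizes $J_0$ over a trap, although its prediction is independent of the label. Hence $J$ has a non-global local minimum for all sufficiently small $\varepsilon$.*

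**Proof:** The integral $\int(F+t)_+$ increases continuously from $\int F_+>0$ to infinity, so $t$ exists. The linear maps $A$ with $AQ=Q$ form a compact group $\mathcal G$.

Let $a=(A,B)$ be near $\mathcal G\times\{0\}$. For fixed $v$, the point $ax$ is uniform on $Q_v=AQ+Bv$. This set contains $\{F\ge0\}$, because $\{F\ge0\}$ lies in the interior of $Q$. Write $E_*$ for expectation conditional on $\Sigma^*$. By (2.5) and (3.1),
$$
\begin{aligned}
J_0(a)&=\frac1{\operatorname{vol}AQ}\left[\int F_+-hE_*\int_{Q_v}F\right]\\
&=ht+\frac h{\operatorname{vol}AQ}\,E_*\left[\int_Q(F+t)-\int_{Q_v}(F+t)\right]\\
&=ht+\frac h{\operatorname{vol}AQ}\,E_*\int_{Q\triangle Q_v}|F+t|.
\end{aligned}\tag{3.2}
$$
Thus $J_0(a)\ge ht>0$. Equality requires $Q_v=Q$ for a set of $v$ of positive measure, which forces $B=0$ and $A\in\mathcal G$. Conversely, equality holds on $\mathcal G\times\{0\}$. A small closed neighbourhood of this set is therefore a trap. ∎

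The last step of (3.2) is the classical bathtub principle [9].

Suitable true parameters always exist. Choose $z\neq0$ with $F(z)>0$, and put $a^*x=sx_nz$ with $s$ large. As $s\to\infty$ we have $h\to0$ and $t\to\infty$, so the origin is eventually in the interior of $X$.

## 4 Application — Learning a Stripe

The stripe parametrization of [3] is
$$f(a,x)=\eta-(a^\top x+1)^2,\qquad\eta>0.\tag{4.1}$$
Theorem 3.4 applies for every $\eta$ and every $n\ge2$. The set $Q$ is the interval with centre $-1$ and radius $\sqrt\eta\,h^{-1/3}$, so $X$ is a box. For instance, take
$$\eta=\tfrac14,\qquad X=[-3,1]\times[-1,1],\qquad a^*=(0,32).$$
Then $h=1/64$, and the perpendicular stripe $a=(1,0)$ is a strict local minimum of $J_0$.

One might enlarge the model by subtracting further squares $(a_2^\top x)^2+\dots+(a_k^\top x)^2$ from (4.1). For every $k<n$, Theorem 3.4 still gives a trap with a single stripe as the true region. The sample space is then a ball times a cube.

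When $\eta<1$ the stripes do not contain the origin. In that case there is a second obstruction. It occurs on every convex body around the origin, and affects all large initial parameters.

**Theorem 4.1** *Let $f(a,x)=F(a^\top x)$, where $F$ is positive on a bounded interval $(\alpha,\beta)$, negative outside $[\alpha,\beta]$, and $0\notin[\alpha,\beta]$. Let $P$ be uniform on a convex body $X$ with the origin in its interior. Then there are $R$ and $a^*$, with $\|a^*\|<R$ and $P(\Sigma^*)>0$, such that the following holds for all sufficiently small $\varepsilon$.*

*No solution of $\dot a=-\nabla J$ starting in $\{\|a\|\ge R\}$ leaves this set. If also $F\to-\infty$ at $\pm\infty$, this set contains a non-global local minimum of $J$.*

**Proof:** We may assume $\alpha>0$. For a unit vector $\theta$, let $q_\theta$ be the density of $\theta^\top x$. For $s$ near zero, $q_\theta(s)$ is positive and jointly continuous in $(\theta,s)$. Put $a=R\theta$ and $u=a^\top x$. As $\varepsilon\to0$, uniformly in $\theta$,
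$$\tfrac12a^\top\nabla J(a)\to\frac1R\int_\alpha^\beta sF'(s)\,q_\theta(s/R)\,ds-E\bigl[1_{\Sigma^*}uF'(u)\bigr].\tag{4.2}$$
As $R\to\infty$, the integral tends uniformly to $-q_\theta(0)\int_\alpha^\beta F<0$. Fix a large $R$, so that the first term of (4.2) is negative for all $\theta$.

Let $d=\max_Xx_1$, and take $a^*=\lambda e_1$ with $\lambda$ slightly greater than $\alpha/d$. Then $\Sigma^*$ is a cap of arbitrarily small positive volume, so (4.2) is negative for all $\theta$. For small $\varepsilon$ the flow therefore points outwards on the sphere $\|a\|=R$.

If $F\to-\infty$, then (2.4) holds and $J$ attains its minimum over $\{\|a\|\ge R\}$. The minimizer is not on the sphere, so it is a local minimum. Its region contains an open set within distance $\beta/R$ of the origin, where $f^*<0$. By (2.3) it is not global. ∎

## 5 Application — Learning an Intersection of Half Spaces

Consider
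$$f_p(a,x)=1-\sum_{i=1}^ke^{-p(n_i^\top x+1)}=1-S(x),\qquad S(x)=\sum_{i=1}^ke^{w_i^\top x-p},\tag{5.1}$$
where $w_i=-pn_i$. The case $k=2$ is the parametrization in [3]. Its regions have the origin in their interior exactly when $p>\ln2$. For every such $p$, Corollary 3.3 gives non-global local minima on the square.

For large $p$ there are also traps with a true stripe of any width. They can be very numerous, and can misclassify most of the sample space.

**Theorem 5.1** *Let $K\subset\mathbb R^{n-1}$ be a convex polytope with $N$ facets and with the origin in its interior. Let $P$ be uniform on $X=K\times[-1,1]$. Fix $2\le k\le N$ and $h\in(0,1)$.*

*For all sufficiently large $p$, the stripe $\Sigma^*=\{|x_n|\le h\}$ is a region of (5.1), and $J_0$ has at least $N!/(N-k)!$ disjoint traps. Every parameter in these traps misclassifies a fraction at least $1-h-O(1/p)$ of $X$. For small $\varepsilon$, each trap contains a non-global local minimum of $J$.*

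**Proof:** The stripe is obtained from $w_1^*=-w_2^*=\lambda e_n$ for a suitable $\lambda$, with the other $w_i^*$ equal to zero. By (2.5),
$$J_0=1-h+E\bigl[1_{\Sigma^*}S-\min(1,S)\bigr].$$

Choose an ordered list of $k$ distinct facets of $K$, and let $\Phi_1,\dots,\Phi_k$ be their products with $[-1,1]$. Define $\nu_i$ by $\nu_i^\top x=1$ on $\Phi_i$. Put $w_i=p\nu_i+z_i$, with each $z_i$ in a fixed bounded set. The $i$th term of $S$ is
$$S_i=\exp\bigl(z_i^\top x-p(1-\nu_i^\top x)\bigr).$$

The terms interact only weakly. Separating off the largest one gives
$$0\le\sum_i\min(1,S_i)-\min(1,S)\le\sum_{i<j}\sqrt{S_iS_j}.$$
If $\nu_i$ and $\nu_j$ are linearly independent, using $\nu_i^\top x$ and $\nu_j^\top x$ as coordinates shows that $E\sqrt{S_iS_j}=O(p^{-2})$. Otherwise the facets are opposite, and this expectation is exponentially small.

Now slice $X$ according to $s=p(1-\nu_i^\top x)\ge0$. For fixed $s$, the slice converges to $\Phi_i$. Dominated convergence gives, uniformly for bounded $z_i$,
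$$p(J_0-1+h)\to\sum_{i=1}^k\frac1{\|\nu_i\|\operatorname{vol}X}\int_{\Phi_i}\Bigl[1_{\Sigma^*}e^{z_i^\top x}-\omega(z_i^\top x)\Bigr]dx,\tag{5.2}$$
where $\omega(t)=\int_0^\infty\min(1,e^{t-s})\,ds$. Note that $\omega(t)=1+t$ for $t\ge0$.

Put $z_i^0=\nu_i\ln(1/h)$. For $z_i$ near $z_i^0$ we have $z_i^\top x>0$ on $\Phi_i$, so the $i$th term of (5.2) is strictly convex there. Its gradient at $z_i^0$ is proportional to
$$\int_{\Phi_i}(h^{-1}1_{\Sigma^*}-1)\,x\,dx.$$
This vanishes, because $\Phi_i\cap\Sigma^*$ has relative volume $h$ in $\Phi_i$ and has the same centroid.

Hence a fixed small ball about $(z_1^0,\dots,z_k^0)$ is a trap for all large $p$. Different lists of facets give disjoint traps. Within a trap, $S\ge1$ only within distance $O(1/p)$ of the chosen facets, which gives the error bound. ∎

Take $k=2$. Prisms over polygons give arbitrarily many local minima with only six parameters. If $K$ is the cross-polytope, there are at least $2^{n-1}(2^{n-1}-1)$ local minima with $2n$ parameters.

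The square has the least possible dimension for such examples. This follows from a standard sign change argument for exponential sums.

**Proposition 5.2** *Let $n=1$ and $k=2$ in (5.1). For every $P$, $p$, $\varepsilon$ and $a^*$, all local minima of $J$ are global.*

**Proof:** Put $\rho=g(1-S^*)-g(1-S)$, where $S^*=1-f^*$. Then $\rho$ has the sign of $S-S^*$, and
$$\frac{\partial J}{\partial w_i}=E\bigl[\rho\,e^{w_i^\top x-p}x\bigr].\tag{5.3}$$
At a local minimum both derivatives vanish. We must show that $\rho=0$ almost everywhere.

Order the parameters so that $w_1\le w_2$ and $w_1^*\le w_2^*$. Then $S-S^*=e^{-p}x\Delta(x)$, where
$$\Delta(x)=\int_{w_1^*}^{w_1}e^{tx}dt+\int_{w_2^*}^{w_2}e^{tx}dt.$$
If these integrals do not have opposite signs, then $\rho x$ has one sign, and the claim follows from (5.3). Otherwise their ranges have disjoint interiors. The absolute value of their ratio is then strictly monotone with range $(0,\infty)$, so $\Delta$ changes sign at a single point $x_0$.

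If $w_1\ne w_2$, some linear combination of $e^{w_1x}$ and $e^{w_2x}$ has the same sign as $\Delta$ everywhere. Again (5.3) gives the claim.

If $w_1=w_2=w$, then $w_1^*<w<w_2^*$, and $\Delta$ has the sign of $x_0-x$. The second derivative of $J$ in the direction $(1,-1)$ is $2E[\rho x^2e^{wx-p}]\ge0$. With (5.3) this gives $E[\rho x(x_0-x)e^{wx}]\le0$. The integrand is positive wherever $\rho\ne0$, so the claim follows. ∎

## 6 Nonuniformly Distributed Examples

Section 7 of [3] asks whether a parametrization can be free of attractors at infinity for uniform examples, yet have one for another distribution. Divergent gradient flows are by now well known in network training; see [7] and its references. Here we show that the parametrization of [3] itself answers the question.

**Theorem 6.1** *Let $k=2$ in (5.1), and let $p>\ln2$ and $\varepsilon>0$.*

1. *If the origin is in the interior of the convex hull of the support of $P$, there is no attractor at infinity for any $a^*$. This includes the uniform distribution on $[-1,1]^2$.*
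2. *There are a smooth density on $[-1,1]^2$, a true parameter and a nonempty open set of initial parameters from which the solutions of $\dot a=-\nabla J$ diverge. Along these solutions every positive example is misclassified.*

**Proof:** In the first case $Ee^{w^\top x}\to\infty$ as $\|w\|\to\infty$, so (2.4) holds.

For the second, we work on $[-3,3]^2$ and in the coordinates $w_i$. These rescalings change the flow only by a constant factor in time. Begin with equal masses at $x_0=(0,1)$ and $x_\pm=(\pm1,2)$. Up to a factor, their only linear relation is
$$x_++x_-=4x_0.\tag{6.1}$$
Take $w_1^*=(\beta,\gamma)$ and $w_2^*=(-\beta,\gamma)$, with $\gamma=p-\ln2$. Then $S^*(x_0)=1$ and $S^*(x_\pm)=\frac12e^p\cosh\beta$.

Let $J^1(w_1)$ be the cost with the second term of $S$ deleted. When $\cosh\beta=2$, the parameter $w_1=(0,p)$ fits all three values exactly, and the Hessian of $J^1$ is positive definite there. Increase $\cosh\beta$ slightly. By the implicit function theorem, $J^1$ still has a nondegenerate local minimum $\hat w$.

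We claim that $\hat w^\top x_0>p$. Otherwise $\rho(x_0)\le0$, and then (5.3) and (6.1) give $\rho(x_\pm)\ge0$. This implies $\hat w^\top x_\pm>2p$, which contradicts (6.1).

Now decrease $\gamma$ slightly. Then spread the masses smoothly over sufficiently small closed discs $D_0,D_\pm$ about the three points, of radius at most $1/10$. The nondegenerate minimum persists. So there is a closed disc $U$ such that $-\nabla J^1$ points strictly inwards on $\partial U$, and
$$S^*(x)<1<e^{w_1^\top x-p}\qquad(x\in D_0,\ w_1\in U).$$
Also $S^*>1$ on $D_\pm$. Thus the positive examples are those in $D_0$, and they are misclassified whenever $w_1\in U$. Restoring the second term only increases $S$, so $\rho\ge c>0$ on $D_0$ for all $w_1\in U$ and all $w_2$.

Let $\Omega=\{(s,-t):t\ge T,\ |s|\le t/4\}$. For $w_2\in\Omega$, $x\in D_0$ and $x'\in D_\pm$,
$$w_2^\top x\le-T/2,\qquad w_2^\top(x'-x)\le-T/2.$$
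Hence the second term of $S$ is uniformly small when $T$ is large, and $\dot w_1$ still points inwards on $\partial U$. Since $|\rho|\le2$, the disc $D_0$ dominates (5.3) for $i=2$. That is,
$$\dot w_2=-\kappa\bigl(\tilde x+O(e^{-T/2})\bigr)$$
for some $\kappa>0$ and $\tilde x\in D_0$ depending on the parameters. For large $T$ this gives $\dot t>0$ and $|\dot s|<\dot t/4$.

So $U\times\Omega$ is forward invariant. On each compact subset, $\dot t$ has a positive lower bound. Therefore $t\to\infty$. ∎

Part 1 shows that the density in part 2 cannot have full support. The construction also works with the uniform distribution on the three discs. So the conclusion of section 6 of [3] needs some assumption on $X$, such as the one in part 1.

## 7 Conclusions

For stripes and intersections of two half spaces, the results of [3] on attractors at infinity cannot be extended to exclude local minima. This remains true for uniform examples on convex sample spaces, and for every profile covered by Theorems 3.2 and 3.4. The absence of attractors at infinity cannot be extended to all distributions either.

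The local minima found here require $\varepsilon$ to be small, depending on the other data. Our results concern the cost function and its gradient flow, and not the stochastic recursion with a fixed step size. Except in Theorem 4.1, we have not shown that the basins of attraction are large. The proof of Theorem 3.2 relies on the flat faces of the cube, and we do not know whether two half spaces can have non-global local minima on a ball.

## Appendix—Proof of Theorem 3.2

*The true parameter.* Let $\mathcal N$ be the Minkowski gauge of the convex set $\{F>0\}$. It is continuous. By (P1) and (P2), $\mathcal N(z)>0$ exactly when $\bar z>0$. Hence $\mathcal N(z)-\mathcal N(-z)$ is positive at $(1,0)$ and negative at $(0,-1)$, and it vanishes at some $z^*$ on the segment between them. Put $a^*x=x_nz^*/(h\mathcal N(z^*))$. Then $\Sigma^*=\{|x_n|\le h\}$, and $f^*=0$ only where $|x_n|=h$.

Write $E_*$ for expectation conditional on $\Sigma^*$. Under both $E$ and $E_*$, the coordinates of $x$ are independent and symmetric.

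*Coordinates.* Write $x=(x_1,v)$ and $\mathbf 1=(1,1)$. Consider the open set of matrices $a$ whose first column is $u=(r_1,-r_2)$ with $r_1,r_2>0$. Since $u$ and $\mathbf 1$ are linearly independent, the formula
$$ax=(x_1+\beta^\top v)\,u+(m^\top v)\,\mathbf 1\tag{A.1}$$
defines coordinates $(u,\beta,m)$ on this set. Here $\beta$ shears the estimate, and $m$ opens it into a wedge.

Put $\ell=1/r_1+1/r_2$. We shall repeatedly use the facts that $\overline{\xi u+s\mathbf 1}\ge s$ for all real $\xi$, and that for $t\ge s$,
$$\{\xi:\overline{\xi u+s\mathbf 1}\le t\}=\Bigl[-\frac{t-s}{r_2},\frac{t-s}{r_1}\Bigr],\quad\text{an interval of length }(t-s)\ell.\tag{A.2}$$

By (P2), there is a $c_0>0$ such that $F<0$ when $\bar z\ge c_0$, and $F_1=\sup\{F(z):\bar z\ge0\}$ is finite. Define
$$\psi(u,m)=\tfrac12E\int_{\mathbb R}F_+\bigl(\xi u+(m^\top v)\mathbf 1\bigr)\,d\xi.$$
By (P1), (A.2) and Jensen's inequality,
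$$\psi(u,m)\ge\tfrac12\delta\ell\,E(\delta-m^\top v)_+\ge\tfrac12\delta^2\ell,\qquad\psi(u,0)\le\tfrac12F_1c_0\ell.\tag{A.3}$$
Now $E(\delta-m^\top v)_+\to\infty$ as $\|m\|\to\infty$, and halving $u$ doubles $\ell$. So we can fix $M>0$ such that, for all $u$,
$$\psi(u,m)\ge\psi(u/2,0)+\ell\qquad\text{whenever }\|m\|_1=M.\tag{A.4}$$

Put $b=1/(2n)$, $\ell_0=1/(2c_0+2M)$ and $L=(3n+1)M$. Let $R$ be given by (P3) for this $L$. None of these constants depends on $h$. Consider the closed set
$$\mathcal D=\{\ell\le\ell_0,\ \|m\|_1\le M,\ \|\beta\|_\infty\le b\}.$$
On $\mathcal D$ we have $|\beta^\top v|\le\frac12$ and $|m^\top v|\le M$. As $x_1$ runs over $[-1,1]$, the variable $\xi=x_1+\beta^\top v$ therefore covers $[-\frac12,\frac12]$. By (A.2), this interval contains every $\xi$ at which $F(\xi u+(m^\top v)\mathbf 1)>0$. Hence
$$J_0(a)=\psi(u,m)-hE_*F(ax)\qquad(a\in\mathcal D).\tag{A.5}$$
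The first term does not depend on $\beta$. We show that for small $h$, the minimizers of (A.5) lie in the interior of $\mathcal D$.

*Step 1: the width.* By (P2), $F(ax)$ is bounded above by a constant $F_2>0$ for $a\in\mathcal D$ and $x\in X$. As $r_1\to\infty$, $F(ax)\to-\infty$ uniformly on $\{x_1\ge\frac34\}$. As $r_2\to\infty$, the same holds on $\{x_1\le-\frac34\}$. So for each $h$, the minimizers of $J_0$ on $\mathcal D$ form a nonempty compact set $\mathcal M_h$.

For fixed $a\in\mathcal D$, $J_0(a)\to\psi(u,m)$ as $h\to0$. By (A.3), $\psi(u,0)$ can be made arbitrarily small, so $\min_{\mathcal D}J_0\to0$. On the other hand, $J_0\ge\frac12\delta^2\ell-hF_2$ on $\mathcal D$. Therefore
$$\max_{\mathcal M_h}\ell\to0\qquad\text{as }h\to0.\tag{A.6}$$
Take $h$ so small that $\ell<\ell_0/2$ and $1/(2\ell)\ge R+M$ on $\mathcal M_h$.

*Step 2: the opening.* Suppose $a=(u,\beta,m)\in\mathcal M_h$ has $\|m\|_1=M$. We compare it with $a'=(u/2,\beta,0)$, which lies in $\mathcal D$.

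Fix $v$, and put $s=m^\top v$. First let $\xi$ satisfy $\overline{\xi u/2}\ge R+M$. The segment
$$q(\tau)=-s\mathbf 1+\tau(\xi u/2+s\mathbf 1),\qquad1\le\tau\le2,$$
runs from $\xi u/2$ to $\xi u+s\mathbf 1$, and $\bar q\ge R$ along it. Applying (P3) with $z=-s\mathbf 1$ gives
$$F(\xi u+s\mathbf 1)\le F(\xi u/2).$$
The remaining $\xi$ form an interval of length $2(R+M)\ell$. There both arguments of $F$ satisfy $|\bar z|\le2R+3M$, so both values are bounded by (P2).

It follows that $E_*F(ax)-E_*F(a'x)\le C\ell$, with $C$ independent of $h$. By (A.4) and (A.5),
$$J_0(a)-J_0(a')\ge(1-Ch)\ell.$$
For small $h$ this contradicts minimality. So $\|m\|_1<M$ on $\mathcal M_h$.

*Step 3: the shear.* Put $q_\pm=(\beta^\top v\pm1)u+(m^\top v)\mathbf 1$. These are the values of $ax$ on the faces $x_1=\pm1$. In the variable $\xi$, the parameter $\beta$ enters (A.5) only through the limits of integration. Hence
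$$\frac{\partial J_0}{\partial\beta_j}=\frac h2\,E_*\Bigl[v_j\bigl(F(q_-)-F(q_+)\bigr)\Bigr].\tag{A.7}$$

Suppose $\beta_j=b$ at a point of $\mathcal M_h$. Then
$$\frac{\partial q_\pm}{\partial v_j}=bu+m_j\mathbf 1=\theta_\pm(q_\pm-z_\pm),$$
where
$$\theta_\pm=\frac b{\beta^\top v\pm1},\qquad z_\pm=\Bigl(m^\top v-\frac{m_j}{\theta_\pm}\Bigr)\mathbf 1.$$
Here $\theta_+>0>\theta_-$ and $|\theta_\pm|\ge1/(3n)$, so $\|z_\pm\|_\infty\le L$. Also $\bar q_\pm\ge1/(2\ell)-M\ge R$. By (P3), $F(q_+)$ is strictly decreasing in $v_j$, and $F(q_-)$ is strictly increasing in $v_j$.

Since $v_j$ is symmetric and independent of the other coordinates, (A.7) is strictly positive. Decreasing $\beta_j$ then lowers $J_0$ within $\mathcal D$, which is a contradiction. The case $\beta_j=-b$ follows by reflecting $v_j$. So $\|\beta\|_\infty<b$ on $\mathcal M_h$.

*Step 4: the trap.* Steps 1–3 place $\mathcal M_h$ in the interior of $\mathcal D$. By (A.2), for $a\in\mathcal D$ and each $v$, the set of $x_1$ with $F(ax)\ge0$ has length at most $(c_0+M)\ell\le\frac12$. Thus $\Sigma(a)$ covers at most a fraction $(c_0+M)\ell/2$ of $\Sigma^*$. In particular $J_0>0$ on $\mathcal M_h$, so every sufficiently small closed neighbourhood of $\mathcal M_h$ is a trap. The claim about the covered fraction follows from (A.6), and the claim about $J$ follows from Lemma 2.2. ∎
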